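\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\J}{\mathcal J}

\title{Stable Matching with Displacement:\\ Sharp Conditions beyond Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bansal, Bhattacharya and Khare show that a two-sided market has a stable matching if every agent satisfies substitutability (SUB) and individually rational persistence (IRP), under which no new contract displaces an old one. We strengthen this theorem in three ways, each with a converse. First, we measure an agent's departure from IRP by the largest share of a menu that can displace. Under SUB, a stable matching exists in any multilateral market in which these shares sum to less than one over the signatories of each contract, and the bound is sharp however it is divided among them. Second, in two-sided markets whose firms satisfy SUB and IRP, we find the exact condition on a worker that guarantees existence; it admits every strict preference over sets. Third, for every network of coalitions, each free to have any number of contracts, we determine which assignments of SUB, rationality and setwise persistence to agents guarantee existence.
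\end{abstract}

\section{Introduction}

The standard existence theorem for many-to-many matching assumes that the market has two sides and that choices are path independent (PI). PI is the conjunction of substitutability (SUB) and irrelevance of rejected contracts (IRC). \citet[Theorem 1]{bbk} show that IRC can be exchanged for individually rational persistence (IRP), which says that an agent who accepts a new contract keeps all her old ones. Their hypothesis allows no exceptions. A single firm that gives priority to a single contract at a binding quota violates it. We ask how much of the hypothesis is needed, keeping their notion of stability and allowing contracts with any number of signatories.

Our main result makes persistence a matter of degree. The \emph{displacement index} $\delta_i\in[0,1]$ of agent $i$ is the largest share of the contracts in a menu that can displace other contracts in that menu. IRP is the case $\delta_i=0$. Under SUB, a stable matching exists whenever
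\[
\sum_{i\text{ signs }x}\delta_i<1\qquad\text{for every contract }x
\]
(Theorem~\ref{thm:index}). With bilateral contracts it is thus enough that fewer than half of the contracts in each menu can displace, and the market need not have two sides. The bound is sharp: any positive caps on the indices that sum to more than one over a coalition admit a market with no stable matching.

Our second result concerns two-sided markets in which firms satisfy SUB and IRP. Workers then need neither axiom. It suffices that they be \emph{weakly rational}, a condition met by every strict preference over sets of contracts, whatever its complementarities. A worker who is not weakly rational has no stable matching with some such firm (Theorem~\ref{thm:wr}).

Our third result lets the axioms differ across agents. Fix the coalitions that may sign contracts, and require of each agent some subset of SUB, rationality, and a setwise form of IRP. Theorem~\ref{thm:mixed} decides in every case whether existence is guaranteed. For example, if each agent satisfies either PI or SUB and IRP, it is enough that every odd cycle of partners contain two agents of the second kind. The existence theorem under PI and the one under IRP are both special cases.

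The converses are statements about guarantees over classes of markets. They do not say that a particular market violating our conditions lacks a stable matching. They also use the fact that a group of agents may share several contracts, as in \citet{bbk}.

\subsection{Literature Review}

Existence under PI goes back to \citet{roth} and \citet{blair}; see \citet{fleiner} and \citet{cy}, whose stability notion we use. The closest paper is \citet{bbk}, whose Symmetric Matching Algorithm is the second phase of our first algorithm. Its revised version \citep{bbk2} identifies the stable matchings under SUB and IRP with the maximal individually rational ones. Building on \citet{ck}, it also gives exact conditions on workers who hold at most one contract, and processes these workers one at a time. Theorem~\ref{thm:wr} is the many-to-many counterpart, and its existence half uses the same serial idea.

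\citet{bhi} study many-to-one markets in which doctors have strict preferences and hospitals satisfy SUB. They weaken IRC to monotonicity and, in a later version, to the existence of an order-dependent substitutable selection.\footnote{For the later version we rely on the account in \citet{bbk2}, which also shows that SUB and IRP imply monotonicity.} Their results already allow IRC and IRP to be mixed among hospitals. Theorem~\ref{thm:index} covers choices that no condition on individual hospitals can admit together with responsive preferences (Appendix~\ref{app:comparison}), so it does not follow from theirs. We do not claim the reverse inclusion, although selection rules of this kind can be used in our construction (Remark~\ref{rem:selection}). The two-sided step in the proof of Theorem~\ref{thm:mixed} is deferred acceptance with multi-valued choice, in the manner of \citet{soto} and \citet{ckk}.

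\textbf{Markets without two sides.} With strict preferences and unit demand, a graph guarantees a stable matching exactly when it is bipartite \citep{ai}. \citet{bh} study restrictions on the structure of multilateral markets, and \citet{ry} prove existence when all contracts are complements. \citet{huang} obtains setwise stability, a different notion, when individual rationality is inherited by subsets and a regulator signs every contract. These papers concern agents with consistent choices, whereas the agents who make odd cycles harmless in Theorem~\ref{thm:mixed} may violate IRC.

\textbf{Kernels.} When choices come from pairwise comparisons, stable matchings are the kernels of a digraph. \citet{duchet} shows that a kernel exists if every directed cycle has a reversible arc, or if every odd directed cycle has two. The ordering step in Theorem~\ref{thm:index} is an analogue of the first result, and the cycle condition in Theorem~\ref{thm:mixed} resembles the second. Our cycles run through agents rather than contracts, and our choices need not be pairwise.

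Section~\ref{sec:model} sets out the model. Sections~\ref{sec:multi}, \ref{sec:mm} and~\ref{sec:mixed} present the three results in turn, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Model}\label{sec:model}

Let $N$ be a finite set of agents and $X$ a finite set of contracts. Contract $x$ has a non-empty set of signatories $N(x)\subseteq N$. For $Y\subseteq X$, put $Y_i=\{x\in Y:i\in N(x)\}$. Agent $i$ has a choice correspondence $C_i:2^{X_i}\to2^{X_i}$ with $C_i(A)\subseteq A$. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. A set $S\subseteq X_i$ is \emph{individually rational} (IR) for $i$ if $C_i(S)=S$. Agent $i$ \emph{refuses} $x\in X_i\setminus S$ \emph{at} $S$ if $x\notin C_i(S+x)$.

A market is \emph{two-sided} if the agents are divided into firms and workers, and each contract is signed by exactly one of each. This is the model of \citet{bbk}. More generally, a \emph{network} is a family $\E$ of non-empty coalitions with union $N$. A market is \emph{on} $\E$ if $N(x)\in\E$ for all $x$; a coalition may have any finite number of contracts. Two distinct agents are \emph{partners} if some coalition contains both. This relation defines the \emph{partner graph}.

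\begin{definition}[Matching and CY-stability]
A \emph{matching} is a set $\nu\subseteq X$. It is IR if $\nu_i$ is IR for every $i$. A non-empty $Z\subseteq X\setminus\nu$ \emph{blocks} $\nu$ if $Z_i\subseteq C_i(\nu_i\cup Z_i)$ for every $i$. An IR matching that no set blocks is \emph{CY-stable}, or simply \emph{stable}.
\end{definition}

\section{The multilateral matching problem}\label{sec:multi}

We begin with the two axioms of \citet{bbk}.

\begin{axiom}[Substitutability, SUB]
If $A\subseteq B\subseteq X_i$, then $C_i(B)\cap A\subseteq C_i(A)$.
\end{axiom}

\begin{axiom}[Individually rational persistence, IRP]
If $S$ is IR, $x\notin S$ and $x\in C_i(S+x)$, then $S+x$ is IR.
\end{axiom}

Recall that IRC requires $C_i(A)=C_i(B)$ whenever $C_i(B)\subseteq A\subseteq B$, and that PI is equivalent to SUB and IRC \citep{am}. Two consequences of SUB are used throughout.

\begin{observation}\label{obs:sub}
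Let $C_i$ satisfy SUB.
\begin{enumerate}[label=(\roman*),nosep]
\item Every subset of an IR set is IR.
\item If $i$ refuses $x$ at $\nu_i$, then $x$ belongs to no set that blocks a matching $\nu'\supseteq\nu$.
\end{enumerate}
\end{observation}

We now count the violations of IRP.

\begin{definition}[Displacement index]
A contract $x\in A\subseteq X_i$ is a \emph{displacer in $A$} for $i$ if there is an IR set $S\subseteq A-x$ such that $x\in C_i(S+x)$ and $S+x$ is not IR. Let $D_i(A)$ be the set of displacers in $A$. The \emph{displacement index} of $i$ is
\[
\delta_i=\max_{\emptyset\ne A\subseteq X_i}\frac{|D_i(A)|}{|A|},
\]
with $\delta_i=0$ if $X_i=\emptyset$.
\end{definition}

IRP holds if and only if $\delta_i=0$. The first example has a small positive index.

\begin{example}[A quota with priority contracts]\label{ex:quota}
Agent $i$ has a quota $q<|X_i|$ and a set $T$ of priority contracts, with $0<|T|<q$. She chooses all of $A$ if $|A|\le q$, and $A\cap T$ otherwise. SUB holds. Both IRP and IRC fail on any menu of size $q+1$ that contains $T$. Only members of $T$ can displace, and only in menus of size at least $q+1$. Hence $\delta_i=|T|/(q+1)$.
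\end{example}

The second example supplies most of our counterexamples.

\begin{example}[Pairwise choice]\label{ex:beat}
Give an agent an irreflexive relation ``beats'' on her contracts, and let her choose from $A$ the contracts that no member of $A$ beats. SUB always holds. IRP holds if the relation is symmetric, and PI holds if it is a strict partial order. If all agents choose in this way, then $\nu$ is stable if and only if, for every $x$,
\begin{equation}\label{eq:kernel}
x\in\nu\iff\text{no member of $\nu$ beats $x$ for any agent.}
\end{equation}
Let one firm and one worker share four contracts. For the firm, $a$ beats $c$, $b$ beats $d$, and $a,b$ beat each other. For the worker, $d$ beats $a$, $c$ beats $b$, and $c,d$ beat each other. The firm's only displacers are $a$, when $c$ is present, and $b$, when $d$ is present. Its index is therefore $1/2$, and likewise for the worker. No matching with two or more contracts is IR, and any contract blocks $\emptyset$. The matchings $\{a\},\{d\},\{b\},\{c\}$ are blocked by $d,b,c,a$ respectively. No matching is stable.
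\end{example}

\subsection{The Ordered Matching Algorithm (OMA)}

Once displacement is possible, the order in which contracts are considered matters. OMA first builds an order from back to front, each time placing last a contract that displaces nothing among those still unplaced. It then runs the Symmetric Matching Algorithm of \citet{bbk} in that order.

\begin{algorithm}[H]
\caption{Ordered Matching Algorithm (OMA)}\label{alg:oma}
\begin{algorithmic}[1]
\State $Y\gets X$, $\nu\gets\emptyset$, $n\gets|X|$
\For{$t=n$ \textbf{down to} $1$}
\State choose $x_t\in Y\setminus\bigcup_{i}D_i(Y_i)$ and set $Y\gets Y-x_t$
\EndFor
\For{$t=1$ \textbf{to} $n$}
\If{$x_t\in C_i(\nu_i+x_t)$ for every $i\in N(x_t)$}
\State $\nu\gets\nu+x_t$
\EndIf
\EndFor
\State \Return $\nu$
\end{algorithmic}
\end{algorithm}

No side proposes, and no decision is reversed. The first phase may have to inspect all of an agent's menus, so we make no claim that it runs in time polynomial in $|X|$.

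\subsection{The main result (multilateral)}

\begin{theorem}\label{thm:index}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose every agent satisfies SUB and $\sum_{i\in N(x)}\delta_i<1$ for every contract $x$. Then OMA can always make the choice in line 3, and every run returns a CY-stable matching.
\item Fix a network $\E$ and caps $\alpha_i\in(0,1]$. Every market on $\E$ in which each agent $i$ satisfies SUB and $\delta_i<\alpha_i$ has a CY-stable matching if and only if $\sum_{i\in E}\alpha_i\le1$ for every $E\in\E$.
\end{enumerate}
\end{theorem}

If all indices are zero, line 3 permits every order. In a two-sided market, part (i) then reduces to Theorem 1 of \citet{bbk}. If contracts have at most $r$ signatories, it suffices that every index be below $1/r$. For instance, agents as in Example~\ref{ex:quota} have a stable matching in any bilateral network if each gives priority to at most half as many contracts as her quota. The allowance can also be divided unevenly. A unit-demand worker who ranks at most $d$ acceptable contracts has index at most $1-1/d$, so substitutable firms facing such workers need only have indices below $1/d$. Example~\ref{ex:beat} shows that the inequality in (i) must be strict, even with two sides.

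Part (i) is a counting argument: the displacers of all agents together never exhaust a non-empty set of contracts. The converse in (ii) must make every matching unstable while keeping displacers scarce in \emph{every} menu. We let displacement occur only in menus that contain almost all contracts, and use the Lov\'asz Local Lemma to decide which agent objects to which menu.

The uniform allowance $1/r$ tends to zero as coalitions grow. The next result shows that this is not a defect of the index. Under SUB, no weakening of IRP works for coalitions of all sizes.

\begin{proposition}\label{prop:irp}
Let $C$ satisfy SUB and violate IRP. There is a multilateral market without a CY-stable matching in which every agent's choice correspondence is, up to the names of the contracts, a restriction of $C$ to the subsets of one menu.
\end{proposition}

\section{The many-to-many matching problem}\label{sec:mm}

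In a two-sided market whose firms satisfy SUB and IRP, Theorem~\ref{thm:index} asks workers for SUB and an index below one. We now remove SUB from the workers and find exactly what is needed. Without SUB, a set of contracts may block although none of its members does, so our conditions refer to sets.

\begin{axiom}[Setwise persistence, SP]
If $S$ is IR, $Z\cap S=\emptyset$ and $Z\subseteq C_i(S\cup Z)$, then $S\cup Z$ is IR.
\end{axiom}

\begin{lemma}\label{lem:sp}
Under SUB, SP and IRP are equivalent.
\end{lemma}
\begin{proof}
IRP is the case $|Z|=1$ of SP. Conversely, let $S$ and $Z=\{z_1,\dots,z_k\}$ be as in SP. By SUB, $z_t\in C_i(S\cup\{z_1,\dots,z_t\})$ for each $t$. IRP and induction on $t$ show that each set $S\cup\{z_1,\dots,z_t\}$ is IR.
\end{proof}

SP also holds if contracts are complements, that is, if $A\subseteq B$ implies $C_i(A)\subseteq C_i(B)$.

\begin{definition}[Settlement]
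An IR set $S\subseteq A$ is a \emph{settlement} of the menu $A$ for $i$ if no non-empty $Z\subseteq A\setminus S$ satisfies $Z\subseteq C_i(S\cup Z)$.
\end{definition}

A settlement is a holding at which the agent would remain if all of $A$ were on offer. Under SUB, an IR set $S\subseteq A$ is a settlement exactly when she refuses each member of $A\setminus S$ at $S$.

\begin{axiom}[Rationality, RAT, and weak rationality, WR]
$C_i$ satisfies RAT if there is a strict linear order on $2^{X_i}$ under which the best subset of every menu $A$ is $C_i(A)$. It satisfies WR if there is such an order under which the best subset of every menu $A$ is a settlement of $A$.
\end{axiom}

RAT implies IRC, and PI implies RAT \citep{yang}. Thus PI is equivalent to SUB and RAT. Under IRC the set $C_i(A)$ is a settlement of $A$, so RAT implies WR. SP also implies WR: rank the IR sets above all others, with larger sets first.

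\subsection{Result (many-to-many)}

\begin{theorem}\label{thm:wr}
Consider two-sided markets.
\begin{enumerate}[label=(\roman*)]
\item If every firm satisfies SUB and IRP and every worker satisfies WR, a CY-stable matching exists.
\item If a worker violates WR, there is a firm satisfying SUB and IRP such that the market in which these two share all her contracts has no CY-stable matching.
\item If a firm violates IRP, there is a worker satisfying RAT such that the market in which these two share all its contracts has no CY-stable matching.
\end{enumerate}
\end{theorem}

For (i), the workers move in turn, and each takes her best set among those the firms can still accommodate. For (ii), we recover a ranking from stable matchings. The worker first faces a firm that accepts everything, and a stable matching of that market is ranked first. The firm then forbids that set and its supersets, a stable matching of the new market is ranked second, and so on.

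\section{The mixed matching problem}\label{sec:mixed}

We return to arbitrary networks and let agents obey different axioms. A \emph{specification} consists of a network $\E$ and three sets of agents $N_S,N_R,N_P$, which may overlap. A market is \emph{admissible} if it is on $\E$ and the members of these sets satisfy SUB, RAT and SP, respectively. Nothing else is assumed.

\subsection{The algorithm}

The construction needs a procedure for two-sided markets in which IRC and IRP both occur on both sides. It rests on a property that the two axioms share.

\begin{lemma}\label{lem:update}
Let $C_i$ satisfy SUB and either IRC or IRP, and let $S$ be a settlement of $A$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $x\in S$, then $A-x$ has a settlement that contains $S-x$.
\item If $x\notin A$, then $A+x$ has a settlement contained in $S+x$.
\end{enumerate}
Moreover, every menu has a settlement.
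\end{lemma}
\begin{proof}
Under IRP, the settlements of a menu are its maximal IR subsets. For (i), extend $S-x$ to such a subset of $A-x$. For (ii), take $S+x$ if it is IR, and $S$ otherwise.

Under IRC, $T=C_i(A)$ is a settlement of $A$, and it is the only one. Indeed, $C_i(S\cup T)=T$ forces $T\setminus S=\emptyset$, and then $S=C_i(S)=T$. Both claims now follow from SUB.
\end{proof}

\begin{algorithm}[H]
\caption{Deferred acceptance with settlements}\label{alg:da}
\begin{algorithmic}[1]
\State for each worker $w$, set $A_w\gets X_w$ and let $S_w$ be a settlement of $A_w$
\State for each firm $f$, set $A_f\gets\emptyset$ and $S_f\gets\emptyset$
\While{some contract $x$, with worker $w$ and firm $f$, lies in $S_w\setminus A_f$}
\State $H\gets S_f+x$ and $A_f\gets A_f+x$
\State $S_f\gets$ a settlement of $A_f$ contained in $H$
\For{each $y\in H\setminus S_f$, with worker $v$}
\State $A_v\gets A_v-y$
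\State $S_v\gets$ a settlement of $A_v$ that contains $S_v-y$
\EndFor
\EndWhile
\State \Return $\bigcup_f S_f$
\end{algorithmic}
\end{algorithm}

\subsection{Result (mixed)}

\begin{theorem}\label{thm:mixed}
Fix a specification. Every admissible market has a CY-stable matching if and only if the following three conditions hold.
\begin{enumerate}[label=(\alph*)]
\item Every agent is in $N_R$ or in $N_P$.
\item For any two partners, both are in $N_S$, or both are in $N_P$, or at least one is in $N_S\cap N_P$.
\item Every odd cycle of the partner graph that lies in $N_S\setminus(N_R\cap N_P)$ contains at least two members of $N_P$.
\end{enumerate}
\end{theorem}

Three known existence results are special cases. On a two-sided network, $N_S=N_P=N$ gives that of \citet{bbk}, and $N_S=N_R=N$ gives existence under PI. The case $N_P=N$ shows that SP alone suffices on every network. It includes existence with complementary contracts, without transfers or externalities \citep{ry}.

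The agents who satisfy both SUB and IRP separate the others from one another. They keep what they have accepted, and they do not regret a refusal when their holdings grow. The proof therefore removes $N_P$ from the partner graph and treats the remaining components one at a time. A component with one agent is handled as in Theorem~\ref{thm:wr}. By (b) and (c), a larger component and its neighbors can be arranged into a two-sided market, to which Algorithm~\ref{alg:da} applies. Contracts signed only by members of $N_P$ come last. One persistent agent on an odd cycle is not enough, because the others can undo whichever of two conflicting contracts she keeps.

\section{Conclusion}\label{sec:concl}

Stability does not require complete persistence, nor persistence of all agents. Under SUB, the signatories of a contract share an allowance for displacement, and the threshold is exactly one. Agents who do satisfy SUB and IRP let their partners have arbitrary strict preferences or lie on odd cycles, within the limits given by Theorem~\ref{thm:mixed}.

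Theorem~\ref{thm:index} is sharp among conditions that cap the index, and we have not shown that its domain is maximal among all domains. Proposition~\ref{prop:irp} identifies IRP as the limit under SUB when coalitions are unbounded. We do not know whether bilateral networks have a largest substitutable domain, or whether SP is the corresponding limit for unbounded coalitions without SUB.

\appendix
\section*{Appendix}

\section{The multilateral matching problem}

\subsection{Proof of Theorem \ref{thm:index}}

\begin{proof}[Proof of (i)]
For every non-empty $Y\subseteq X$,
\[
\Bigl|\bigcup_i D_i(Y_i)\Bigr|\le\sum_i\delta_i|Y_i|=\sum_{x\in Y}\sum_{i\in N(x)}\delta_i<|Y|.
\]
Line 3 can therefore always be executed. Let $\nu^t$ be the matching after step $t$ of the second phase, with $\nu^0=\emptyset$, and put $Y^t=\{x_1,\dots,x_t\}$.

\emph{Individual rationality.} Suppose that $\nu^{t-1}$ is IR and $x_t$ is accepted. For $i\in N(x_t)$, the set $\nu^{t-1}_i\subseteq Y^t_i-x_t$ is IR and $x_t\in C_i(\nu_i^{t-1}+x_t)$. Since $x_t\notin D_i(Y^t_i)$, the set $\nu_i^{t-1}+x_t$ is IR. No other agent's holding changes. By induction, $\nu^n$ is IR.

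\emph{No blocking.} If $x_t\notin\nu^n$, some signatory $i$ refused it at $\nu_i^{t-1}$. As $\nu^{t-1}\subseteq\nu^n$, Observation~\ref{obs:sub}(ii) excludes $x_t$ from every set that blocks $\nu^n$.
\end{proof}

\begin{proof}[Proof of (ii)]
Sufficiency follows from (i). For necessity we use the symmetric Local Lemma \citep{el,as}. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ of the others. If $\mathrm e\,p(d+1)\le1$, then with positive probability none of them occurs.

Let $E\in\E$ have $\sigma=\sum_{i\in E}\alpha_i>1$. Then $r=|E|\ge2$. Put $\beta_i=\alpha_i/\sigma<\alpha_i$ for $i\in E$. Let $X$ consist of $n$ contracts, each signed by exactly the members of $E$. Since the $\beta_i$ sum to one, we can partition $X$ into sets $G_i$, $i\in E$, with $|G_i|\le\lceil\beta_in\rceil$. Put $m=\lceil\sqrt n\rceil$ and $q=n-m$. Take $n$ so large that $q\ge2$ and
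\begin{equation}\label{eq:large}
\frac{|G_i|}{q}<\alpha_i\quad(i\in E),\qquad\quad \mathrm e\,n^2\Bigl(1-\frac1r\Bigr)^{m+1}\le1.
\end{equation}
In particular, $|G_i|<q$.

\emph{Owners.} We claim that each $q$-element set $Q\subseteq X$ can be given an owner $o(Q)\in E$ so that
\begin{equation}\label{eq:owner}
\text{for each $(q-1)$-element set $S$, some $x\notin S$ lies in $G_{o(S+x)}$.}
\end{equation}
Choose the owners independently and uniformly. For fixed $S$, the $m+1$ sets $S+x$ are distinct, and each has the owner required by $x$ with probability $1/r$. So \eqref{eq:owner} fails at $S$ with probability $(1-1/r)^{m+1}$. This event is determined by $m+1$ owners, each of which enters $q$ such events. We may thus take $d+1\le(m+1)q\le n^2$. The Local Lemma and \eqref{eq:large} prove the claim.

\emph{Choices.} For $i\in E$, define
\[
C_i(A)=A\setminus\bigcup\bigl\{Q\setminus G_i:\ Q\subseteq A,\ |Q|=q,\ o(Q)=i\bigr\}.
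\]
The rejected set grows with $A$, so SUB holds. Each $Q\setminus G_i$ is non-empty, so a set is IR for $i$ exactly when it contains no set owned by $i$.

Let $x$ be a displacer in $A$ for $i$, with IR set $S$ as in the definition. Then $S+x$ contains a set $Q$ owned by $i$, and $x\in Q$ because $S$ is IR. Since $x\in C_i(S+x)$, we have $x\in G_i$. Hence $D_i(A)\subseteq G_i$, and $D_i(A)=\emptyset$ if $|A|<q$. It follows that $\delta_i\le|G_i|/q<\alpha_i$. Agents outside $E$ have no contracts and index zero.

\emph{No stable matching.} Every $q$-element set has an owner, so a matching $\nu$ is IR exactly when $|\nu|<q$. If $|\nu|<q-1$, any contract outside $\nu$ blocks it. If $|\nu|=q-1$, take $x$ from \eqref{eq:owner} with $S=\nu$. The owner of $\nu+x$ chooses $x$ from $\nu+x$, and the other members of $E$ choose all of $\nu+x$. So $\{x\}$ blocks $\nu$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:irp}}

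\begin{proof}
Take an IR set $S$ and $z\in C(S+z)$ such that $S+z$ is not IR. Let $Q$ be a minimal subset of $S+z$ that is not IR. By Observation~\ref{obs:sub}(i), $z\in Q$. By SUB, $z\in C(Q)$. Hence $q=|Q|\ge2$.

Let $|X|=2q-1$. The inclusion graph between the $(q-1)$-element and the $q$-element subsets of $X$ is bipartite and $q$-regular. By Hall's theorem it has a perfect matching, which we write as $T\mapsto T+z_T$. For each $T$, create an agent who signs exactly the contracts in $T+z_T$. She chooses by a copy of $C$ restricted to $Q$, with $z_T$ in the role of $z$.

Each $q$-element set is the contract set of exactly one agent, and her IR sets are its proper subsets. Thus $\nu$ is IR exactly when $|\nu|<q$. If $|\nu|<q-1$, any further contract blocks. If $|\nu|=q-1$, then $z_\nu$ blocks. Indeed, the agent created for $\nu$ chooses $z_\nu$, and $\nu+z_\nu$ meets every other agent's contract set in a proper subset.
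\end{proof}

\section{The many-to-many matching problem}

\subsection{Proof of Theorem \ref{thm:wr}}

Say that $Y\subseteq X$ is \emph{sealed} at an IR matching $\nu$ if, for every IR matching $\nu'\supseteq\nu$ with $\nu'\cap Y=\nu\cap Y$, no set that blocks $\nu'$ meets $Y$. A sealed set remains sealed at every such $\nu'$.

For a non-empty family $\J$ closed under subsets, define $C_\J(A)=A$ if $A\in\J$, and $C_\J(A)=\emptyset$ otherwise. This correspondence satisfies SUB and IRP, and its IR sets are the members of $\J$.

\begin{lemma}\label{lem:single}
Let $u$ satisfy WR, and let all her partners satisfy SUB and IRP. If $\nu$ is IR and $\nu_u=\emptyset$, there is $\mu\subseteq X_u$ such that $\nu\cup\mu$ is IR and $X_u$ is sealed at $\nu\cup\mu$.
\end{lemma}
\begin{proof}
Let $\J$ be the family of sets $T\subseteq X_u$ such that $(\nu\cup T)_b$ is IR for every partner $b$ of $u$. It contains $\emptyset$, and it is closed under subsets by Observation~\ref{obs:sub}(i). Let $\mu$ be its best member in the order given by WR. If $\mu\subseteq A\in\J$, then $\mu$ is the best subset of $A$ and hence a settlement of $A$. Taking $A=\mu$ shows that $\mu$ is IR for $u$. So $\nu\cup\mu$ is IR.

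Let $\nu'\supseteq\nu\cup\mu$ be IR with $\nu'_u=\mu$, and suppose that $Z$ blocks $\nu'$ with $Z_u\ne\emptyset$. For each partner $b$, the set $\nu'_b\cup Z_b$ is IR by Lemma~\ref{lem:sp}. So is its subset $(\nu\cup\mu\cup Z_u)_b$. Hence $\mu\cup Z_u\in\J$, and $\mu$ is a settlement of $\mu\cup Z_u$. This contradicts $Z_u\subseteq C_u(\mu\cup Z_u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wr}]
(i) Start from the empty matching and apply Lemma~\ref{lem:single} to each worker in turn. The sets $X_w$ partition $X$, so each worker holds nothing when her turn comes, and her set stays sealed afterwards. The final matching is IR, and no set blocks it.

(ii) Let the worker have correspondence $C$ on $X$. Suppose that, for every non-empty $\J$ closed under subsets, her market with the firm $C_\J$ has a stable matching. We show that $C$ satisfies WR.

Put $\J_1=2^X$. Given a non-empty $\J_k$ closed under subsets, let $S_k$ be stable against $C_{\J_k}$, and put
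\[
\J_{k+1}=\{A\in\J_k:S_k\not\subseteq A\}.
\]
This family is closed under subsets, omits $S_k\in\J_k$, and is empty exactly when $S_k=\emptyset$. The process therefore yields distinct sets $S_1,\dots,S_\ell$ with $S_\ell=\emptyset$. Rank them in this order, above all other sets.

The best subset of a menu $A$ is then $S_k$, where $k$ is least with $S_k\subseteq A$. By the choice of $k$, we have $A\in\J_k$. For any non-empty $Z\subseteq A\setminus S_k$, the firm $C_{\J_k}$ therefore chooses all of $S_k\cup Z$. Since $S_k$ is stable, it is IR for the worker and $Z\not\subseteq C(S_k\cup Z)$. So $S_k$ is a settlement of $A$.

(iii) Let $S$ be IR for the firm $f$, with $x\in C_f(S+x)$ and $S+x$ not IR. Then $S\neq\emptyset$. Let the worker rank $S+x$ first, $S$ second and $\emptyset$ third. These are her only IR sets, so the only IR matchings are $\emptyset$ and $S$. The first is blocked by $S$, and the second by $\{x\}$.
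\end{proof}

\section{The mixed matching problem}

\subsection{Proof of Theorem \ref{thm:mixed}: sufficiency}

\begin{lemma}\label{lem:da}
In a two-sided market in which each agent satisfies SUB and either IRC or IRP, Algorithm~\ref{alg:da} returns a stable matching.
\end{lemma}
\begin{proof}
Between iterations of the outer loop, each $S_i$ is a settlement of $A_i$, and each contract $x$, with worker $w$ and firm $f$, is in one of three states:
\begin{itemize}[nosep]
\item \emph{unoffered}: $x\in A_w$ and $x\notin A_f$;
\item \emph{held}: $x\in S_w\cap S_f$;
\item \emph{rejected}: $x\notin A_w$ and $x\in A_f\setminus S_f$.
\end{itemize}
This holds initially. In an iteration, line 5 is possible by Lemma~\ref{lem:update}(ii), and it revives no rejected contract. Every member of $H$ lies in its worker's settlement, and line 8 removes only $y$ from that settlement. So each use of line 8 is possible by Lemma~\ref{lem:update}(i). The members of $H$ end up held or rejected, and all other contracts keep their states.

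Each iteration offers a new contract, so the algorithm stops. At that point no worker's settlement contains an unoffered contract. The output $\mu$ thus satisfies $\mu_i=S_i$ for all $i$ and is IR. An unoffered contract lies in $A_w\setminus S_w$ and is refused by its worker. A rejected contract lies in $A_f\setminus S_f$ and is refused by its firm. By Observation~\ref{obs:sub}(ii), $\mu$ is stable.
\end{proof}

For $K\subseteq N$, write $X_K=\bigcup_{i\in K}X_i$.

\begin{lemma}\label{lem:component}
Let $K$ be a connected set in the partner graph whose members satisfy SUB and IRC, and whose partners outside $K$ satisfy SUB and IRP. Suppose that every odd cycle has at least two agents outside $K$. If $\nu$ is IR and $\nu\cap X_K=\emptyset$, there is $\mu\subseteq X_K$ such that $\nu\cup\mu$ is IR and $X_K$ is sealed at $\nu\cup\mu$.
\end{lemma}
\begin{proof}
The graph on $K$ has no odd cycle, so it has a bipartition $K_1,K_2$. For $s=1,2$, let $B_s$ be the set of agents outside $K$ who have a partner in $K_{3-s}$. These two sets are disjoint. Indeed, a path within $K$ from $K_1$ to $K_2$ has odd length, so an agent in $B_1\cap B_2$ would close an odd cycle with only one agent outside $K$.

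Let $Y^s$ be the set of contracts in $X_K$ with no signatory in $K_s$. Any two signatories of a contract are partners. Hence a contract in $Y^s$ has exactly one signatory in $K_{3-s}$, and its other signatories, if any, lie in $B_s$. A contract in $X_K\setminus(Y^1\cup Y^2)$ has one signatory in $K_1$, one in $K_2$, and no other.

Replace $B_s$ by a single agent $b_s$ who signs exactly $Y^s$ and chooses by $C_{\J_s}$, where
\[
\J_s=\{T\subseteq Y^s:(\nu\cup T)_b\text{ is IR for every }b\in B_s\}.
\]
This family contains $\emptyset$ and is closed under subsets. We obtain a two-sided market on $X_K$, with workers $K_1+b_1$ and firms $K_2+b_2$. By Lemma~\ref{lem:da} it has a stable matching $\mu$. Members of $K$ hold nothing under $\nu$. For $b\in B_s$, we have $\mu_b\subseteq\mu\cap Y^s\in\J_s$. So $\nu\cup\mu$ is IR in the original market.

Let $x\in X_K\setminus\mu$. Since $\{x\}$ does not block $\mu$, it is refused by a member of $K$ or by some $b_s$. In the second case, $(\mu\cap Y^s)+x\notin\J_s$. Some $b\in B_s$ then signs $x$, and $(\nu\cup\mu)_b+x$ is not IR for her. By IRP she refuses $x$. In both cases, a signatory who satisfies SUB refuses $x$ at her holding under $\nu\cup\mu$. Observation~\ref{obs:sub}(ii) shows that $X_K$ is sealed.
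\end{proof}

\begin{proof}[Proof of sufficiency]
Assume (a)--(c), and fix an admissible market.

\emph{Agents with all three axioms.} An agent $i\in N_S\cap N_R\cap N_P$ chooses from each menu exactly the contracts $x$ for which $\{x\}$ is IR \citep[Proposition 1]{bbk2}. For completeness: SUB excludes all other contracts. If $\{x\}$ is IR and $x\in A\setminus T$, where $T=C_i(A)$, then IRC gives $C_i(T+x)=T$. SP, applied to $\{x\}$ and $T$, makes $T+x$ IR, a contradiction.

Delete the contracts that some such agent never chooses; they lie in no IR matching and no blocking set. These agents accept everything that remains, so we remove them from all sets of signatories. Contracts left without a signatory are set aside. A stable matching of the reduced market, together with the contracts set aside, is stable in the original market. We may therefore assume that $N_S\cap N_R\cap N_P=\emptyset$.

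\emph{Components.} Consider the connected components $K$ of the partner graph restricted to $N\setminus N_P$. Let $X^0$ be the set of contracts signed only by members of $N_P$. The sets $X_K$ and $X^0$ partition $X$. By (a), all members of a component satisfy RAT. By (b), every partner of an agent outside $N_P$ is in $N_S$. The partners of $K$ outside $K$ are therefore in $N_S\cap N_P$, and so satisfy SUB and IRP.

If $|K|=1$, Lemma~\ref{lem:single} applies, because RAT implies WR. If $|K|\ge2$, each member of $K$ is a partner of another, so $K\subseteq N_S\cap N_R$. An odd cycle with at most one agent outside $K$ would lie in $N_S$ and contain at most one member of $N_P$, contrary to (c). So Lemma~\ref{lem:component} applies. Starting from the empty matching and treating the components in turn, we reach an IR matching $\nu$ at which every $X_K$ is sealed.

\emph{The remaining contracts.} Let $\nu^*$ be maximal under inclusion among the IR matchings that contain $\nu$ and are contained in $\nu\cup X^0$. A set $Z$ that blocks $\nu^*$ meets no $X_K$, so $Z\subseteq X^0$. All its signatories satisfy SP. Hence $\nu^*\cup Z$ is IR, which contradicts maximality.
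\end{proof}

\begin{remark}\label{rem:selection}
Of a firm, Lemma~\ref{lem:da} uses only SUB and a rule for selecting settlements without recall. Such a rule is a family of pairs $(A,S)$, with $S$ a settlement of $A$, that contains $(\emptyset,\emptyset)$ and, with each $(A,S)$ and each $x\notin A$, some $(A+x,S')$ with $S'\subseteq S+x$. Lemma~\ref{lem:component} therefore remains true if the members of $K_2$ have such a rule in place of IRC.
\end{remark}

\subsection{Proof of Theorem \ref{thm:mixed}: necessity}

\begin{proof}
It suffices to give counterexamples in which each contract is signed by one agent or by two partners. To place such a market on $\E$, assign each contract to a coalition that contains its intended signatories. If $X_i'$ is the set of contracts intended for $i$ and $C_i'$ is her correspondence on them, put
\[
C_i(A)=C_i'(A\cap X_i')\cup(A\setminus X_i').
\]
This changes neither the IR matchings nor the blocking sets. It preserves SUB and SP. It also preserves RAT: compare sets first by their part in $X_i'$, then by size. An agent with $X_i'=\emptyset$ satisfies all three axioms. Below we use pairwise choice (Example~\ref{ex:beat}). A strict partial order gives SUB and RAT, and a symmetric relation gives SUB and SP.

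\emph{Condition (a) fails.} Give an agent outside $N_R\cup N_P$ three contracts, with $x_{t-1}$ beating $x_t$ for $t$ modulo $3$. She satisfies SUB. By \eqref{eq:kernel}, stability requires $x_t\in\nu\iff x_{t-1}\notin\nu$ for all $t$. This is impossible around an odd cycle.

\emph{Condition (b) fails.} The two partners can be named so that $i\notin N_S$ and $j\notin N_P$. To see this, choose $i\notin N_S$. If $j\in N_P$, the failure of (b) gives $j\notin N_S$ and $i\notin N_P$, and we exchange the names.

Let them share contracts $s$ and $z$. Agent $i$ has the ranking $\{s,z\}\succ\{s\}\succ\emptyset\succ\{z\}$. Her contracts are complements, so she satisfies RAT and SP. For $j$, let $z$ beat $s$. The IR matchings are $\emptyset$, which is blocked by $\{s\}$, and $\{s\}$, which is blocked by $\{z\}$.

\emph{Condition (c) fails.} Suppose first that the offending cycle contains no member of $N_P$. Put a contract $x_t$ on its $t$-th edge, and let $x_{t-1}$ beat $x_t$ for their common signatory. Each agent has a strict partial order, and \eqref{eq:kernel} again has no solution.

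Otherwise the cycle is $b,v_1,\dots,v_{2k}$, where $b$ is its only member in $N_P$. Then $b\notin N_R$. Let $b$ share a contract $a$ with $v_1$ and a contract $a'$ with $v_{2k}$. For $1\le t<2k$, let $v_t$ and $v_{t+1}$ share two contracts $x_t$ and $y_t$. The relations are as follows.
\begin{itemize}[nosep]
\item For $b$, the contracts $a$ and $a'$ beat each other.
\item Agent $v_1$ has the linear order $y_1\succ a\succ x_1$.
\item Agent $v_{2k}$ has the linear order $x_{2k-1}\succ a'\succ y_{2k-1}$.
\item For $v_t$ with $1<t<2k$, the contract $x_{t-1}$ beats $x_t$, and $y_t$ beats $y_{t-1}$.
\end{itemize}
The relation of $b$ is symmetric and the others are strict partial orders, so the market is admissible.

Suppose that $\nu$ is stable. By \eqref{eq:kernel}, membership in $\nu$ alternates along $x_1,\dots,x_{2k-1}$ and along $y_1,\dots,y_{2k-1}$. Hence
\[
x_1\in\nu\iff x_{2k-1}\in\nu,\qquad y_1\in\nu\iff y_{2k-1}\in\nu.
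\]
If $a\in\nu$, individual rationality excludes $a'$, $x_1$ and $y_1$. Then $x_{2k-1}$ and $y_{2k-1}$ are also outside $\nu$. But now no member of $\nu$ beats $y_{2k-1}$, contrary to \eqref{eq:kernel}. The case $a'\in\nu$ is symmetric. If neither $a$ nor $a'$ is in $\nu$, then \eqref{eq:kernel} gives $y_1\in\nu$ and $x_{2k-1}\in\nu$. So $x_1\in\nu$, although $y_1$ beats $x_1$. No stable matching exists.
\end{proof}

\section{A comparison with conditions that extend PI}\label{app:comparison}

The domain of Theorem~\ref{thm:index} cannot be reached by weakening PI agent by agent. The following firm satisfies SUB and has an index below $1/2$. Yet it destroys existence in a many-to-one market in which all other agents have responsive preferences.

\begin{example}
Firm $h$ has one contract with each of the workers $1,\dots,7$. For $v=1,2,3$, call $2v$ and $2v+1$ the children of $v$. From a menu that contains $v$ and both its children, $h$ rejects the two children. It rejects nothing else. SUB holds. A displacer must be a parent whose two children are in the menu. A menu with $k\ge1$ displacers contains their $2k$ children and also the lowest-numbered displacer. Hence $\delta_h\le\max_{k\le3}k/(2k+1)=3/7$.

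Add a firm $g$ with quota two and the ranking $4\succ5\succ6\succ7\succ1$. All workers have unit demand. Worker $1$ prefers $g$ to $h$, workers $2$ and $3$ accept only $h$, and workers $4,\dots,7$ prefer $h$ to $g$.

Let $H$ be the set of workers at $h$ in a stable matching. Workers $2,\dots,7$ rank $h$ first, so one of them can be outside $H$ only if her parent and her sibling are both in $H$.

If $1\in H$, then $2$ or $3$ is outside $H$. So at most one of $4,\dots,7$ is outside $H$, and $g$ has a vacancy. Worker $1$ and $g$ block.

If $1\notin H$, then $2,3\in H$, and at least two of $4,\dots,7$ are outside $H$. Since $h$ never refuses worker $1$, she must be at $g$. One of those two workers is then unmatched and blocks with $g$. No stable matching exists.
\end{example}

\end{document}
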